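\documentclass[12pt]{article}
\usepackage{geometry,mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}

\title{A Nyquist threshold for online learning\\ of smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of smooth functions on $\R^d$ under the locality rules of Geneson, Singh, and Wang. In Scenario~1 every query lies within distance $R$ of an earlier query. In Scenario~2 the queries are arbitrary, but only those within distance $R$ of an earlier query are charged. We consider the classes defined by bounds
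\[
\|D^kf\|_q\le M_k\qquad(k=0,1,2,\dots),
\]
where $q>1$, $M_1<\infty$, and $\sigma=\liminf M_k^{1/k}\in(0,\infty]$. These include Sobolev, Gevrey, analytic, and band-limited classes. The optimal cumulative $p$-loss in Scenario~2 is finite exactly when $p\ge q$ and $M_k<\infty$ for some $k>d/q$. The same criterion holds in Scenario~1 if $d\ge2$ or $R>\pi/\sigma$. In contrast, if $d=1$ and $R<\pi/\sigma$, then the loss in Scenario~1 is finite for every $p>0$.

For the unit ball of the Paley--Wiener space we solve Scenario~1 exactly. The value is given by Toeplitz determinants, and for $p<2$ it diverges like $(\pi-\sigma R)^{p-2}$ at the threshold. The key is an extremal theorem for irregular sampling: below the Nyquist spacing, moving any sample away from the query increases the optimal prediction error. For bounded band-limited functions with labels accurate to $\varepsilon$, we show that the optimal limiting error is $\varepsilon^{1-\sigma R/\pi+o(1)}$. Finally, we answer the question of Geneson, Singh, and Wang on functions with a global gradient constraint, including the dependence on the dimension.
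\end{abstract}

\noindent{\bf Keywords}: online learning; smooth functions; unbounded domains; band-limited functions; irregular sampling

\section{Introduction}

Consider a learner who tries to predict a hidden function $f:\R^d\to\R$ from a known class $\mathcal F$. In round $t=0,1,\dots$, an adversary names an input $x_t$, the learner guesses $\hat y_t$, and the label $f(x_t)$ is revealed. For $t\ge1$, write
\[
e_t=|\hat y_t-f(x_t)|,\qquad \delta_t=\min_{j<t}|x_t-x_j|,
\]
where distances are Euclidean. For $0<p<\infty$, the $p$-loss is $\sum_{t\ge1}e_t^p$. Learners are deterministic. We assume that the inputs are distinct, since a repeated input can be answered without error.

Kimber and Long \cite{KL} introduced this model for functions on $[0,1]$ with $\int|f'|^q\le1$. Their results, together with those of Long \cite{Long}, Geneson and Zhou \cite{GZ}, and Xie \cite{Xie}, show that the optimal loss is finite exactly when $p,q>1$. Doron-Arad, Mehalel, and Mossel \cite{DMM} gave a general sufficient condition for finite loss in terms of covering numbers in the uniform norm.

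Geneson, Singh, and Wang \cite{GSW} observed that the corresponding class $\mathcal G_q$ on $\R$ always has infinite loss, and they proposed three ways to limit the effect of distant inputs. Fix a radius $R>0$ and a weight $g:(0,\infty)\to[0,\infty)$.
\begin{description}
\item[Scenario 1] The adversary must keep $\delta_t\le R$ for all $t\ge1$.
\item[Scenario 2] The inputs are arbitrary, and only rounds with $\delta_t\le R$ are counted.
\item[Scenario 3] The inputs are arbitrary, and the loss is $\sum_{t\ge1}g(\delta_t)e_t^p$.
\end{description}
We write $\opt^{\prime,R}_p(\mathcal F)$, $\opt^{*,R}_p(\mathcal F)$, and $\opt^g_p(\mathcal F)$ for the respective minimax losses, where the adversary chooses $f\in\mathcal F$ and a finite input sequence of any length. Note that $\opt^{\prime,R}_p\le\opt^{*,R}_p$, and that Scenario~2 is Scenario~3 with $g=\mathbf 1_{(0,R]}$.

For $\mathcal G_q$ and $R=1$, it is proved in \cite{GSW} that the first two values equal $1$ when $p\ge q\ge2$ and are infinite when $p<q$. Changing $R$ only rescales them. The same paper separates Scenarios~1 and~2 using specially built finite families, and asks whether the class
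\[
\tG_{q,d}=\Bigl\{f:\R^d\to\R:\ \int_{\R^d}\|\nabla f(x)\|_q^q\,dx\le1\Bigr\}
\]
can be learned with finite loss when $d\ge2$.

\medskip
\noindent\textbf{Smoothness and the speed of exploration.}
Behind these results is the question of which combinations of smoothness and locality make an unbounded domain learnable. The known bounds for $p\ge q$ work because each error uses up part of the finite quantity $\int|f'|^q$. They do not require the learner to become better at extrapolating. When $p<q$, and in particular for bounded functions that do not decay, this accounting is not enough. The predictions at the edge of the explored region must improve as the region grows. We determine when this can happen. Real analyticity does not suffice. The domain must be a line, the functions must be band-limited, and the steps must not exceed the Nyquist spacing.

It is classical that a band-limited function is determined by sufficiently dense samples from its past, even if they are irregular \cite{Beutler}. For equally spaced samples, the decay of the prediction error was found by Rosenblatt \cite{Rosenblatt} and sharpened by Widom \cite{Widom}. Our adversary may vary its steps, move in both directions, and go back between old inputs. To find the value of the game we must identify the worst of all these configurations. We know of no earlier result that does so.

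\medskip
\noindent{\bf Results.}
In Section~\ref{sec:classes} we define the classes $\cS_{q,d}(M)$, each of which has an order $s$ and a bandwidth $\sigma$. In Section~\ref{sec:mono} we prove our main tool. If all gaps are less than $\pi/\sigma$, then the optimal error for predicting a band-limited $L^2$ function is strictly increasing in the distance to each sample (Theorem~\ref{thm:mono}).

Section~\ref{sec:below} applies this to Scenario~1 with $\sigma R<\pi$. For the Paley--Wiener ball $\cB^2_\sigma$ we find the value and optimal strategies for both players (Theorem~\ref{thm:exact}). For $0<p<2$,
\[
\opt^{\prime,R}_p(\cB^2_\sigma)=\Biggl(\sum_{n\ge1}\Bigl(\frac{D_{n+1}}{D_n}\Bigr)^{\frac p{2-p}}\Biggr)^{1-\frac p2},
\qquad
D_n=\det\Bigl[\frac{\sin\sigma R(i-j)}{\pi R(i-j)}\Bigr]_{i,j=1}^n,
\]
where the diagonal entries are $\sigma/\pi$. For every class of bandwidth $\sigma$ on $\R$, the errors decay geometrically with optimal ratio $\sin(\sigma R/2)$ (Theorem~\ref{thm:rate}).

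Section~\ref{sec:class} gives the classification (Theorem~\ref{thm:class}):
\begin{align*}
\opt^{*,R}_p(\cS_{q,d}(M))<\infty&\iff p\ge q\text{ and }sq>d,\\
\opt^{\prime,R}_p(\cS_{q,d}(M))<\infty&\iff (p\ge q\text{ and }sq>d)\text{ or }(d=1\text{ and }\sigma R<\pi).
\end{align*}
The second line excludes the boundary case $d=1$, $\sigma R=\pi$, $p<q$, which we settle only for the balls of band-limited $L^q$ functions.

Section~\ref{sec:noise} shows that learning below the threshold does not depend on exact labels, and finds the sharp stability exponent $1-\sigma R/\pi$ (Theorem~\ref{thm:noise}). Finally, Section~\ref{sec:grad} answers the question about $\tG_{q,d}$. In all three scenarios we determine the $p$th root of the optimal loss within a factor of $7$ (Theorem~\ref{thm:grad}). Section~\ref{sec:conc} lists the problems that remain.

\section{Smoothness classes on unbounded domains}\label{sec:classes}

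For $1<q<\infty$, let $\|D^kf\|_q^q=\sum_{|\beta|=k}\int_{\R^d}|\partial^\beta f|^q$, where the derivatives are weak derivatives. We make the usual change for $q=\infty$.

\begin{defn}
Let $1<q\le\infty$, and let $M=(M_k)_{k\ge0}$ be a sequence in $(0,\infty]$ with $M_1<\infty$. The class $\cS_{q,d}(M)$ consists of the continuous functions $f:\R^d\to\R$ such that $\|D^kf\|_q\le M_k$ whenever $M_k<\infty$. Its \emph{order} and \emph{bandwidth} are
\[
s=\sup\{k:M_k<\infty\},\qquad \sigma=\liminf_{k\to\infty}M_k^{1/k}.
\]
Both may be infinite. We always assume that $\sigma>0$.
\end{defn}

If $M_1=1$ and all other $M_k$ are infinite, we obtain $\mathcal G_q$ and $\tG_{q,d}$. The choices $M_k=k!$ and $M_k=(k!)^a$ with $a>1$ give analytic and Gevrey classes. All of these have $\sigma=\infty$.

The \emph{spectrum} of $f$ is the support of its distributional Fourier transform, normalized so that $e^{i\xi x}$ has spectrum $\{\xi\}$. For finite $\sigma$, let $\cB^q_\sigma$ be the family of continuous $f:\R\to\R$ with spectrum in $[-\sigma,\sigma]$ and $\|f\|_q\le1$. We freely use the Paley--Wiener theorem and Bernstein's inequality $\|f'\|_q\le\sigma\|f\|_q$; see \cite{Boas}. By that inequality and the next lemma, $\cB^q_\sigma=\cS_{q,1}(M)$ for $M_k=\sigma^k$.

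We write $\sinc x=(\sin x)/x$. The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on the hidden function, the inputs, or the round.

\begin{lem}\label{lem:band}
The following hold for $\cS=\cS_{q,d}(M)$.
\begin{enumerate}
\item If $0<\tau<\sigma$, then there is $c>0$ such that $\cS$ contains every continuous real $f$ with spectrum in $[-\tau,\tau]^d$ and $\|f\|_q\le c$.
\item If $d=1$ and $\sigma<\infty$, then every $f\in\cS$ has spectrum in $[-\sigma,\sigma]$ and satisfies $\|f'\|_\infty\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Bernstein's inequality in each variable gives $\|D^kf\|_q\le(k+1)^d\tau^k\|f\|_q$, and $\inf_kM_k(k+1)^{-d}\tau^{-k}>0$.

(2) The function $f$ is tempered because $f'\in L^q$. Let $\phi$ be a test function supported in $\{|\xi|\ge\tau\}$, where $\tau>\sigma$. For $k\ge1$, two integrations by parts bound the Fourier transform of $(i\xi)^{-k}\phi(\xi)$ by $Ck^2\tau^{-k}/(1+x^2)$. Pairing it with $f^{(k)}$ gives $|\langle\hat f,\phi\rangle|\le Ck^2\tau^{-k}M_k$, which tends to $0$ along a subsequence. This proves the first claim. It follows that $f'=f'*\chi$ for a fixed Schwartz function $\chi$, and H\"older's inequality gives the second.
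\end{proof}

\section{Equally spaced inputs are hardest for the learner}\label{sec:mono}

Fix a finite $\sigma>0$. The class $\cB^2_\sigma$ is the unit ball of a real Hilbert space in which
\[
f(x)=\langle f,K_x\rangle,\qquad K_x=K(\cdot-x),\qquad K(u)=\frac{\sin\sigma u}{\pi u}.
\]
The functions $K_x$ are linearly independent. For a finite set $X\subset\R$, let $\Delta(X)=\det[K(x-y)]_{x,y\in X}>0$. For $x\notin X$, define
\[
E(x\mid X)=\max\{|f(x)|:f\in\cB^2_\sigma,\ f=0\text{ on }X\}.
\]
This is the distance from $K_x$ to the span of $\{K_y:y\in X\}$, so
\begin{equation}\label{eq:gram}
E(x\mid X)^2=\Delta(X\cup\{x\})/\Delta(X).
\end{equation}

We study the extremal function through a phase function, as in the Hermite--Biehler theory of entire functions. We begin with a count of zeros. Let $Q$ be a complex polynomial with no real roots, and write $e^{ix}Q(x)=|Q(x)|e^{i\varphi(x)}$ with $\varphi$ real analytic on $\R$. Then
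\begin{equation}\label{eq:phase}
\varphi'(x)=1+\sum_{w}\frac{\im w}{|x-w|^2},
\end{equation}
where $w$ runs over the roots of $Q$ with multiplicity. Let $\mu(x)\ge0$ be the order of vanishing of $\sin\varphi$ at $x$. If $\mu(x)$ is odd, we call $x$ an \emph{ascent} or a \emph{descent} according to whether $\varphi$ increases or decreases near $x$.

\begin{lem}\label{lem:count}
If $Q$ has $m_-$ roots in the lower half-plane, then
\[
\sum_{x\in\R}\Bigl\lfloor\frac{\mu(x)}2\Bigr\rfloor+\#\{\text{descents}\}\le m_-.
\]
\end{lem}

\begin{proof}
Let $Q$ have degree $m=m_++m_-$ and leading coefficient $ae^{i\theta}$, where $a>0$. The entire function
\[
F(z)=\frac{e^{iz}Q(z)-e^{-iz}\overline{Q(\bar z)}}{2i}
=az^m\sin(z+\theta)+O\bigl(|z|^{m-1}e^{|\im z|}\bigr)\qquad(|z|\to\infty)
\]
equals $|Q|\sin\varphi$ on $\R$. Consider the square with center $-\theta$ and side $(2N+1)\pi$. On its boundary, $|\sin(z+\theta)|\ge ce^{|\im z|}$. By Rouch\'e's theorem, $F$ has $2N+1+m$ zeros in the square when $N$ is large.

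Let $I$ be the intersection of the square with $\R$, and suppose that $I$ contains $n_\uparrow$ ascents and $n_\downarrow$ descents. At both ends of $I$, the phase is within $o(1)$ of $\pi/2+\pi\Z$. By \eqref{eq:phase}, it increases by $(2N+1+m_+-m_-)\pi+o(1)$ across $I$. Hence $n_\uparrow-n_\downarrow=2N+1+m_+-m_-$ for large $N$. Counting the zeros of $F$ in $I$ gives
\[
2\sum_{x\in I}\lfloor\mu(x)/2\rfloor+n_\uparrow+n_\downarrow\le2N+1+m_++m_-.
\]
Subtract the previous identity, divide by $2$, and let $N\to\infty$.
\end{proof}

For the extremal function this count turns out to be an equality, which determines the shape of the phase.

\begin{thm}\label{thm:mono}
Let $z_0<z_1<\dots<z_n$ satisfy $z_{j+1}-z_j<\pi/\sigma$ for all $j$. Fix $k$, and let $E=E(z_k\mid\{z_j:j\ne k\})$. Then
\[
\frac{\partial E}{\partial z_j}>0\quad\text{for }j>k,\qquad
\frac{\partial E}{\partial z_j}<0\quad\text{for }j<k.
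\]
\end{thm}

\begin{proof}
By scaling, we may assume that $\sigma=1$.

\smallskip\noindent
\textbf{Step 1: the derivative.}
Let $f=\sum_jc_jK_{z_j}$, with $c_k=1$, be the component of $K_{z_k}$ orthogonal to the other $K_{z_j}$. Then $f(z_j)=0$ for $j\ne k$, and
\[
f(z_k)=E^2=\sum_{i,j}c_ic_jK(z_i-z_j)>0.
\]
The coefficients depend smoothly on the points. When we differentiate the double sum, the terms containing derivatives of the coefficients vanish, because $c_k$ is constant and $f(z_i)=0$ for $i\ne k$. Since $K'(0)=0$, we obtain
\begin{equation}\label{eq:deriv}
\frac{\partial E^2}{\partial z_j}=2c_jf'(z_j).
\end{equation}

\smallskip\noindent
\textbf{Step 2: counting zeros.}
Define
\[
P(x)=\prod_{j=0}^n(x-z_j),\qquad Q(x)=\sum_{j=0}^nc_je^{-iz_j}\frac{P(x)}{x-z_j}.
\]
Then $\deg Q\le n$, and for real $x$ we have
\begin{equation}\label{eq:PQ}
\pi P(x)f(x)=\im\bigl(e^{ix}Q(x)\bigr),\qquad e^{iz_j}Q(z_j)=c_jP'(z_j).
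\end{equation}
In particular $Q(z_k)\ne0$. Write $Q=Q_0Q_1$, where $Q_0$ is monic of degree $m_0$ with only real roots, and $Q_1$ has no real roots. Let $Q_1$ have $m_+$ roots in the upper half-plane and $m_-$ in the lower half-plane, and let $\varphi$ be the phase of $e^{ix}Q_1(x)$. Thus
\[
\pi Pf=Q_0|Q_1|\sin\varphi .
\]

The left side has a simple zero at $z_k$ and a multiple zero at each of the other $n$ points $z_j$. Let $\nu$ be the number of these $n$ points that are not roots of $Q_0$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:tight}
n-m_0\le\nu\le\sum_x\lfloor\mu(x)/2\rfloor\le m_--\#\{\text{descents}\}\le n-m_0-m_+-\#\{\text{descents}\}.
\end{equation}
Therefore $m_+=0$, there are no descents, and equality holds throughout. Since $\nu=n-m_0$, the polynomial $Q_0$ has $m_0$ distinct roots, so all of its roots are simple. It follows that $\sin\varphi$ vanishes at every $z_j$.

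\smallskip\noindent
\textbf{Step 3: all the points have the same phase.}
Since $m_+=0$, equation \eqref{eq:phase} gives $\varphi'\le1$. Hence $\varphi(z_{j+1})-\varphi(z_j)<\pi$. This difference is a multiple of $\pi$, so
\[
\varphi(z_0)\ge\varphi(z_1)\ge\dots\ge\varphi(z_n).
\]
On the other hand, $z_k$ is a simple zero of $\sin\varphi$, so it is an ascent. As there are no descents, $\varphi\ge\varphi(z_k)$ to the right of $z_k$ and $\varphi\le\varphi(z_k)$ to the left. Thus $\varphi(z_j)=\varphi(z_k)$ for all $j$. Moreover, $z_j$ is a local minimum of $\varphi$ for $j>k$ and a local maximum for $j<k$.

Each of these $n$ points is therefore a zero of $\sin\varphi$ of even order. By \eqref{eq:tight}, we have $m_0=0$ and every such order is exactly $2$. So $\varphi''(z_j)>0$ for $j>k$ and $\varphi''(z_j)<0$ for $j<k$.

\smallskip\noindent
\textbf{Step 4: the sign.}
Now $Q=Q_1$, and \eqref{eq:PQ} gives $c_jP'(z_j)=|Q(z_j)|\cos\varphi(z_j)\ne0$. For $j\ne k$, differentiating $\pi Pf=|Q|\sin\varphi$ twice at $z_j$ gives
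\[
2\pi P'(z_j)f'(z_j)=c_jP'(z_j)\varphi''(z_j).
\]
By \eqref{eq:deriv}, we conclude that $\partial E^2/\partial z_j=c_j^2\varphi''(z_j)/\pi$, which has the required sign.
\end{proof}

The bound $\pi/\sigma$ cannot be increased, since $E(h\mid\{0\})^2=(\sigma/\pi)(1-\sinc^2\sigma h)$ decreases just after $h=\pi/\sigma$.

Call a finite subset of $\R$ an \emph{$R$-chain} if its consecutive gaps are at most $R$. In Scenario~1, the inputs seen so far always form an $R$-chain. Let
\[
D_n=\Delta(\{0,R,\dots,(n-1)R\}),\qquad E_n=E(nR\mid\{0,R,\dots,(n-1)R\})=\sqrt{D_{n+1}/D_n}.
\]

\begin{cor}\label{cor:chain}
Let $\sigma R<\pi$. If $X$ is an $R$-chain with $n\ge1$ points and $x\notin X$ is within distance $R$ of $X$, then $E(x\mid X)\le E_n$.
\end{cor}

\begin{proof}
We can enlarge a gap of $X\cup\{x\}$ by shifting all the points beyond it away from $x$. By Theorem~\ref{thm:mono}, this increases $E(x\mid X)$ as long as the gap stays at most $R$.

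If $x$ is outside the convex hull of $X$, enlarge every gap to $R$. This gives the claim, since $E$ is invariant under translations and reflections. Adding the points of an $R$-chain $Y$ from left to right and using \eqref{eq:gram}, we deduce that $\Delta(Y)\le D_{|Y|}$.

If $x$ is inside the convex hull, enlarge the gaps until $X$ becomes an arithmetic progression $X'$ with difference $R$. Then $X'\cup\{x\}$ is an $R$-chain, so
\[
E(x\mid X)^2\le E(x\mid X')^2=\Delta(X'\cup\{x\})/D_n\le D_{n+1}/D_n.\qedhere
\]
\end{proof}

The asymptotics of $E_n$ for fixed $\sigma R$ are known \cite{Rosenblatt,Widom}. We need bounds that stay sharp as $\sigma R\to\pi$, and we obtain them from the work of Alpan and Zinchenko \cite{AZ}.

\begin{lem}\label{lem:En}
Let $\sigma R<\pi$, $\kappa=\sin(\sigma R/2)$, and $\lambda=1+\cos(\sigma R/2)$. For all $n\ge1$,
\[
\lambda^{-1}\kappa^{2n+1}\le RE_n^2\le\lambda\kappa^{2n+1}.
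\]
\end{lem}

\begin{proof}
By Plancherel's theorem,
\[
RE_n^2=\min_\Phi\frac1{2\pi}\int_{-\sigma R}^{\sigma R}|\Phi(e^{i\xi})|^2\,d\xi,
\]
where $\Phi$ ranges over monic polynomials of degree $n$. By symmetry, allowing complex coefficients does not change the minimum. The arc $\{e^{i\xi}:|\xi|\le\sigma R\}$ has logarithmic capacity $\kappa$ and equilibrium measure
\[
d\omega=w(\xi)\frac{d\xi}{2\pi},\qquad w(\xi)=\frac{\cos(\xi/2)}{\sqrt{\kappa^2-\sin^2(\xi/2)}}\ge\frac1\kappa .
\]
By \cite[Theorem~5.1(i)]{AZ}, we have $\min_\Phi\int|\Phi|^2d\omega\le\lambda\kappa^{2n}$. This gives the upper bound.

For the lower bound, Frostman's theorem gives $\int\log|\Phi|\,d\omega\ge n\log\kappa$. By Jensen's inequality,
\[
\int|\Phi|^2w^{-1}d\omega\ge\kappa^{2n}\exp\int\log(w^{-1})\,d\omega .
\]
Under the substitution $\sin(\xi/2)=\kappa\sin u$, the measure $\omega$ becomes uniform on $|u|\le\pi/2$, and $w^{-1}=\kappa\cos u/\sqrt{1-\kappa^2\sin^2u}$. The numerator has geometric mean $\kappa/2$ and the denominator has geometric mean $\lambda/2$. So the exponential factor equals $\kappa/\lambda$.
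\end{proof}

\section{Scenario 1 below the Nyquist radius}\label{sec:below}

Throughout this section $d=1$ and $\sigma R<\pi$, and $\kappa,\lambda$ are as in Lemma~\ref{lem:En}. We first solve the game for $\cB^2_\sigma$. The learner predicts with the interpolant of least $L^2$ norm. This interpolant goes back to Yen \cite{Yen}, and online learning by Hilbert space projections appears in \cite{FM}.

\begin{thm}\label{thm:exact}
If $0<p<2$ and $r=2p/(2-p)$, then
\[
\opt^{\prime,R}_p(\cB^2_\sigma)=\Bigl(\sum_{n\ge1}E_n^r\Bigr)^{p/r}.
\]
If $p\ge2$, then $\opt^{\prime,R}_p(\cB^2_\sigma)=E_1^p$. For every $p$, minimum-norm interpolation is an optimal learner, and the adversary loses nothing by using the inputs $x_t=tR$.
\end{thm}

\begin{proof}
Apply Gram--Schmidt to $K_{x_0},K_{x_1},\dots$ to obtain orthonormal functions $u_0,u_1,\dots$. Then $u_t(x_j)=0$ for $j<t$. By Corollary~\ref{cor:chain},
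\[
u_t(x_t)=E(x_t\mid\{x_0,\dots,x_{t-1}\})\le E_t\qquad(t\ge1).
\]
Let $a_j=\langle f,u_j\rangle$, so that $\sum a_j^2\le1$. We have $f(x_t)=\sum_{j\le t}a_ju_j(x_t)$, while the learner predicts $\sum_{j<t}a_ju_j(x_t)$. Hence $e_t\le|a_t|E_t$.

Conversely, let $x_t=tR$, and fix $a_1,\dots,a_N\ge0$ with $\sum a_t^2\le1$. The adversary uses $f=\sum_{t=1}^N\eta_ta_tu_t$ with signs $\eta_t\in\{-1,1\}$. The sign $\eta_t$ affects no label before round $t$, and its two values give labels in round $t$ that differ by $2a_tE_t$. So the adversary can force $e_t\ge a_tE_t$ for all $t\le N$.

The value of the game is therefore the supremum of $\sum_{t\ge1}|a_t|^pE_t^p$ over $\sum a_t^2\le1$. For $p<2$ this is the stated quantity, by H\"older's inequality and its equality case. For $p\ge2$ it is $\sup_tE_t^p$, which equals $E_1^p$ because removing points from $X$ cannot decrease $E(x\mid X)$.
\end{proof}

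\begin{cor}\label{cor:blowup}
For $0<p<2$, the value $\opt^{\prime,R}_p(\cB^2_\sigma)$ is within a factor $\lambda^{p/2}$ of
\[
R^{-p/2}\kappa^{3p/2}(1-\kappa^r)^{-p/r}.
\]
In particular, as $R$ increases to $\pi/\sigma$,
\[
\opt^{\prime,R}_p(\cB^2_\sigma)\sim\Bigl(\frac\sigma\pi\Bigr)^{p/2}\Bigl(\frac{4(2-p)}{p\,(\pi-\sigma R)^2}\Bigr)^{1-p/2}.
\]
\end{cor}

\begin{proof}
Insert Lemma~\ref{lem:En} and sum the geometric series. As $\sigma R\to\pi$, we have $\kappa,\lambda\to1$ and $1-\kappa^r\sim r(\pi-\sigma R)^2/8$.
\end{proof}

Next we treat every class of bandwidth $\sigma$, including classes of functions that do not decay. A learner is \emph{consistent} if it always predicts the value of some member of the class that agrees with the earlier labels.

\begin{thm}\label{thm:rate}
Let $\cS=\cS_{q,1}(M)$ have bandwidth $\sigma<\pi/R$. In Scenario~1, every consistent learner satisfies $e_t\le Ct^{3/2}\kappa^t$ for all $t\ge1$. Hence $\opt^{\prime,R}_p(\cS)<\infty$ for all $p>0$. No learner can guarantee $e_t\le C\rho^t$ for all $t$ with $\rho<\kappa$.
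\end{thm}

\begin{proof}
Let $h$ be the difference between $f$ and the function used by the learner in round $t$. It vanishes at $x_0,\dots,x_{t-1}$. By Lemma~\ref{lem:band}, it has spectrum in $[-\sigma,\sigma]$ and satisfies $|h(x)|\le C(R+|x-x_t|)$. Fix $b>0$ with $(\sigma+2b)R<\pi$, and put
\[
H(x)=h(x)\sinc^2\bigl(b(x-x_t)/t\bigr).
\]
Then $\|H\|_2\le Ct^{3/2}$, and the spectrum of $H$ lies in $[-\sigma-2b/t,\sigma+2b/t]$. Corollary~\ref{cor:chain} and Lemma~\ref{lem:En}, applied with this bandwidth, give
\[
e_t=|H(x_t)|\le Ct^{3/2}(\kappa+bR/t)^t\le Ct^{3/2}\kappa^t .
\]

For the last claim, choose $\tau,b>0$ with $\tau+b<\sigma$ and $\sin(\tau R/2)>\rho$. By Lemma~\ref{lem:En}, some $u\in\cB^2_\tau$ vanishes at $0,R,\dots,(t-1)R$ and has $u(tR)\ge c\sin^t(\tau R/2)$. Since $\|u\|_\infty\le\sqrt{\tau/\pi}$ and $q>1$, the function $v(x)=u(x)\sinc(b(x-tR))$ has $\|v\|_q\le C$. By Lemma~\ref{lem:band}, both $cv$ and $-cv$ lie in $\cS$ for some $c>0$ independent of $t$. On the inputs $x_j=jR$, one of them forces $e_t\ge c\,u(tR)$.
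\end{proof}

\section{Which classes admit finite loss}\label{sec:class}

We now show that the range in Theorem~\ref{thm:rate} is, up to its endpoint, the only one where Scenario~1 has finite loss and Scenario~2 does not. As in \cite{GSW}, the adversary spreads the available norm over many small errors. Here the perturbations must also be band-limited and invisible along the adversary's path.

\begin{lem}\label{lem:bumps}
Let $p<q$, $L>0$, and $z_j=(jL,0,\dots,0)$. Let $\psi:\R^d\to\R$ be continuous, with $\psi(0)=1$ and $|\psi(x)|\le C(1+|x|)^{-d-1}$. Suppose that $\mathcal F$ contains all finite linear combinations of translates of $\psi$ whose $L^q$ norm is at most some $c>0$. Consider an input sequence that contains $z_1,z_2,\dots$ in this order, such that $\psi(\cdot-z_j)$ vanishes at every input before $z_j$. Then the adversary can force arbitrarily large $p$-loss on the rounds with inputs $z_j$.
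\end{lem}

\begin{proof}
For any signs $\eta_j$, the sum $\sum_{j=1}^N\eta_j\psi(\cdot-z_j)$ has $L^\infty$ norm at most $C$ and $L^1$ norm at most $CN$. Its $L^q$ norm is thus at most $CN^{1/q}$. Multiplying it by $a=c'N^{-1/q}$, for a small constant $c'$, gives a member of $\mathcal F$. The labels before $z_j$ depend only on $\eta_1,\dots,\eta_{j-1}$, and the label at $z_j$ is a function of these signs plus $a\eta_j$. So the adversary can force an error of at least $a$ at each $z_j$. The loss is at least $Na^p$, which tends to infinity.
\end{proof}

\begin{prop}\label{prop:infinite}
Let $p<q$ and $\cS=\cS_{q,d}(M)$.
\begin{enumerate}
\item If $d\ge2$ or $\sigma R>\pi$, then $\opt^{\prime,R}_p(\cS)=\infty$.
\item If $g$ is not identically zero, then $\opt^g_p(\cS)=\infty$. In particular, $\opt^{*,R}_p(\cS)=\infty$.
\item If $\sigma R=\pi$, then $\opt^{\prime,R}_p(\cB^q_\sigma)=\infty$.
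\end{enumerate}
\end{prop}

\begin{proof}
Fix a small $b>0$ and an integer multiple $L\ge2R$ of $R$ with $\pi/L\le b$. Take a real Schwartz function $\chi_0$ on $\R$ with $\chi_0(0)=1$ and spectrum in $[-b,b]$. Then $\chi(x)=\chi_0(x)\sinc(\pi x/L)$ has spectrum in $[-2b,2b]$ and vanishes on $L\Z\setminus\{0\}$. In each case we specify $\psi$ and an input sequence for Lemma~\ref{lem:bumps}. In (1) and (2), if $b$ is small enough, the spectrum of $\psi$ lies in $[-\tau,\tau]^d$ for some $\tau<\sigma$. The hypothesis on the class then holds by Lemma~\ref{lem:band}.

\smallskip\noindent
(1) If $d=1$ and $\sigma R>\pi$, take $\psi(x)=\chi(x)\cos(\pi x/R)$. The adversary plays $R/2,3R/2,5R/2,\dots$, and inserts $z_j$ just after $jL-R/2$. If $d\ge2$, take
\[
\psi(u_1,\dots,u_d)=(1-u_2/R)\,\chi(u_1)\cdots\chi(u_d).
\]
The adversary plays $(iR,R,0,\dots,0)$ for $i=0,1,\dots$, and inserts $z_j$ just after $(jL,R,0,\dots,0)$. Both sequences are allowed in Scenario~1, and in both cases $\psi(\cdot-z_j)$ vanishes at every input other than $z_j$.

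\smallskip\noindent
(2) Choose $R$ with $g(R)>0$. If $d\ge2$, the sequence in (1) has $\delta_t=R$ at every $z_j$. If $d=1$, take
\[
\psi(x)=\chi(x)\,\frac{\sin(\pi(R-x)/L)}{\sin(\pi R/L)},
\]
and play $z_1+R,z_1,z_2+R,z_2,\dots$. Again $\psi(\cdot-z_j)$ vanishes at all other inputs, and $\delta_t=R$ at every $z_j$.

\smallskip\noindent
(3) Here we take $L=R$, the inputs $0,R,2R,\dots$, and
\[
\psi(x)=\sinc(\sigma x)+\sinc(\sigma x-\pi)=\frac{\sinc(\sigma x)}{1-x/R}.
\]
This function has spectrum $[-\sigma,\sigma]$, is $O(x^{-2})$, and vanishes at the negative multiples of $R$.
\end{proof}

The other obstruction is the failure of the Sobolev embedding.

\begin{prop}\label{prop:rough}
If $sq\le d$, then $\cS_{q,d}(M)$ has infinite loss in Scenarios~1 and~2, and in Scenario~3 whenever $g$ is not identically zero.
\end{prop}

\begin{proof}
In Scenario~3, choose $R$ with $g(R)>0$. Let $\phi$ be smooth, with $\phi=1$ for $|x|\le R/2$ and $\phi=0$ for $|x|\ge R$. Put $\phi_n(x)=n^{-1/q}\sum_{j=1}^n\phi(2^jx)$. Then $\|\phi_n\|_q\le C$. For $1\le k\le s$, the derivatives of the summands are supported on annuli with disjoint interiors, so
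\[
\|D^k\phi_n\|_q^q=\frac1n\sum_{j=1}^n2^{j(kq-d)}\|D^k\phi\|_q^q\le C.
\]
Thus $\pm c\phi_n$ lie in the class for some $c>0$ independent of $n$. The adversary plays a point of norm $R$ and then the origin, forcing $e_1\ge cn^{1-1/q}$.
\end{proof}

For the remaining upper bound we use two known results. First, if $B\subset\R^d$ is a cube and $kq>d$, then the $\varepsilon$-covering numbers $N(\varepsilon)$ of the unit ball of $W^{k,q}(B)$ in the uniform norm satisfy $\log N(\varepsilon)\le C\varepsilon^{-d/k}$ \cite{BS}. Second, if $p\ge1$ and a uniformly bounded class satisfies $\int_0^1\varepsilon^{p-1}\log N(\varepsilon)\,d\varepsilon<\infty$, then some learner has bounded $p$-loss on that class, with all rounds counted. This is \cite[Theorem~1.1]{DMM} combined with the learner of \cite{AHKKV}.

\begin{prop}\label{prop:finite}
If $p\ge q$ and $sq>d$, then $\opt^{*,R}_p(\cS_{q,d}(M))<\infty$.
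\end{prop}

\begin{proof}
Fix an integer $k>d/q$ with $M_k<\infty$.

\smallskip\noindent
\textbf{Step 1: a learner on one cube.}
Let $B$ be a closed cube of side $3R$, and let $\|\cdot\|$ be the norm of $W^{k,q}(B)$. We construct a learner with loss at most $C\|u\|^p$ for every $u\in W^{k,q}(B)$. Since $p>d/k$, the two cited results give a learner with bounded loss on the unit ball. Rescaling and clipping, we obtain for each $b>0$ a learner $A_b$ whose predictions are bounded by $Cb$ and whose loss on the ball of radius $b$ is at most $Cb^p$. Let $A_0$ always predict $0$.

Let $b_t$ be the least element of $\{0\}\cup\{2^j:j\in\Z\}$ such that some function of norm at most $b_t$ agrees with the labels before round $t$. These numbers are nondecreasing and at most $2\|u\|$. In round $t$, predict as $A_{b_t}$ would after seeing the whole history. The rounds with $b_t=b_{t+1}=b$ belong to one run of $A_b$ on a function of norm at most $b$, so they cost at most $Cb^p$. There is at most one round with $b_t<b_{t+1}=b$, and in that round both the prediction and the label are bounded by $Cb$. Summing over $b$ proves the claim.

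\smallskip\noindent
\textbf{Step 2: summing over cubes.}
Partition $\R^d$ into cubes of side $R$. Consider a cell that receives a counted input, and let $B$ be the concentric cube of side $3R$. When the first such input arrives, the learner already knows $f(z)$ for some $z\in B$. On the counted rounds in this cell, it uses Step~1 to predict $u_B=f-f(z)$. We have
\[
\|u_B\|_{W^{k,q}(B)}\le C\bigl(\|Df\|_{L^q(B)}+\|D^kf\|_{L^q(B)}\bigr).
\]
Indeed, the Poincar\'e and interpolation inequalities give this bound for $f$ minus its mean on $B$, and the Sobolev embedding then bounds the difference between the mean and $f(z)$. The cubes $B$ have bounded overlap, so $\sum_B\|u_B\|^q\le C$. Since $p\ge q$, the total loss is at most $C\sum_B\|u_B\|^p\le C$.
\end{proof}

Combining these results gives the classification.

\begin{thm}\label{thm:class}
Let $\cS=\cS_{q,d}(M)$ have order $s$ and bandwidth $\sigma$, and let $p,R>0$.
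\begin{enumerate}
\item We have $\opt^{*,R}_p(\cS)<\infty$ if and only if $p\ge q$ and $sq>d$.
\item If $d\ge2$ or $\sigma R>\pi$, then $\opt^{\prime,R}_p(\cS)<\infty$ if and only if $p\ge q$ and $sq>d$.
\item If $d=1$ and $\sigma R<\pi$, then $\opt^{\prime,R}_p(\cS)<\infty$.
\item We have $\opt^{\prime,R}_p(\cB^q_\sigma)<\infty$ if and only if $p\ge q$ or $\sigma R<\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
The finite cases follow from Theorem~\ref{thm:rate}, Proposition~\ref{prop:finite}, and the inequality $\opt^{\prime,R}_p\le\opt^{*,R}_p$. The infinite cases follow from Propositions~\ref{prop:infinite} and~\ref{prop:rough}.
\end{proof}

For example, if $\sigma R<\pi$, then for every $p$ the class $\cB^\infty_\sigma$ has finite loss in Scenario~1 and infinite loss in Scenario~2. The theorem also shows that $\mathcal G_q$ has finite loss in these scenarios exactly when $p\ge q$, which was proved in \cite{GSW} for $q\ge2$.

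\section{Scenario 1 with inexact labels}\label{sec:noise}

The separations of Scenarios~1 and~2 in \cite{GSW} rely on very small labels that identify the hidden function. It is natural to ask whether the separation above also needs exact labels.

Suppose that the learner is told only a number $y_t$ with $|y_t-f(x_t)|\le\varepsilon$. Define
\[
\err_{\sigma,R}(\varepsilon)=\inf_{\text{learners}}\ \sup\ \limsup_{t\to\infty}e_t,
\]
where the supremum is over $f\in\cB^\infty_\sigma$, infinite input sequences allowed in Scenario~1, and labels $y_t$. In this section, constants do not depend on $\varepsilon$.

For equally spaced inputs, the exponent below is the one suggested by the Szeg\H{o}--Kolmogorov prediction formula. We reduce irregular inputs to that case by comparing canonical products, in the manner of Duffin and Schaeffer \cite{DS}. See \cite{BDM} for related work on stable extrapolation of entire functions.

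\begin{lem}\label{lem:stable}
Let $0<\theta<1-\sigma R/\pi$ and $0<\varepsilon<1$. Suppose that $h\in\cB^\infty_\sigma$, and that every closed interval of length $R$ in $[0,\infty)$ contains a point where $|h|\le\varepsilon$. Then $|h(0)|\le C\varepsilon^\theta$.
\end{lem}

\begin{proof}
Put $\tau=(1-\theta)\pi$. Since $\sigma R<\tau$, we can rescale so that $R<1$ and $\sigma<\tau$. Let $b=(1-R)/2$. For each $j\ge1$, choose $z_j\in[j+b,j+1-b]$ with $|h(z_j)|\le\varepsilon$. Define
\[
W(z)=\prod_{j\ge1}\frac{1-z/j}{1-z/z_j}=\prod_{j\ge1}\Bigl(1+\frac{z(j-z_j)}{j(z_j-z)}\Bigr).
\]
The open discs of radius $b$ about the poles are disjoint and contain no integers. Outside these discs,
\[
\log|W(z)|\le\sum_{j\ge1}\frac{|z|}{j|z_j-z|}\le A\log(2+|z|)
\]
for an integer $A$ that depends only on $b$. Indeed, a term with $j\ge2|z|$ is at most $2|z|/j^2$, and every term is at most $1/j+2/|z_j-z|$. Integrating around the discs shows that the residue of $W$ at $z_j$ is $O(j^A)$.

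Let $h_1(z)=h(z)\sinc^{A+2}\bigl((\tau-\sigma)z/(A+2)\bigr)$. Since $|h(z)|\le e^{\sigma|\im z|}$, we have $|h_1(z)|\le Ce^{\tau|\im z|}(1+|z|)^{-A-2}$. The residue $r_j$ of $h_1W$ at $z_j$ satisfies $|r_j|\le C\varepsilon j^{-2}$. Define the entire function
\[
G(z)=h_1(z)W(z)-\sum_{j\ge1}\frac{r_j}{z-z_j}.
\]
Outside the discs the sum is $O(\varepsilon/(1+|z|))$, as we see by splitting it at $z_j=|z|/2$. Hence $|G(z)|\le Ce^{\tau|\im z|}/(1+|z|)$ there, and by the maximum principle this holds everywhere. So $\|G\|_2\le C$, and $G$ has spectrum in $[-\tau,\tau]$. Moreover,
\[
|G(0)-h(0)|\le C\varepsilon,\qquad|G(j)|\le C\varepsilon/j\quad(j=1,2,\dots).
\]

The series $\sum_{j\in\Z}G(-j)e^{ij\xi}$ represents $\hat G$ on $[-\pi,\pi]$. It therefore vanishes on the arc $\tau<|\xi|\le\pi$, which has normalized measure $\theta$. Thus the Hardy space function $U(w)=\sum_{j\ge0}G(-j)w^j$ has $L^2$ norm at most $C\varepsilon$ on this arc, and at most $C$ on the whole circle. Now $\log|U(0)|$ is at most the mean of $\log|U|$ on the circle. Applying Jensen's inequality on the arc and on its complement gives $|G(0)|=|U(0)|\le C\varepsilon^\theta$.
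\end{proof}

\begin{thm}\label{thm:noise}
If $\sigma R<\pi$, then $\err_{\sigma,R}(\varepsilon)=\varepsilon^{1-\sigma R/\pi+o(1)}$ as $\varepsilon\to0$.
\end{thm}

\begin{proof}
First we prove the upper bound. In round $t$, the learner predicts with any $f_t\in\cB^\infty_\sigma$ that is within $\varepsilon$ of all earlier labels. Then $h_t=(f-f_t)/2$ lies in $\cB^\infty_\sigma$, satisfies $|h_t|\le\varepsilon$ at all earlier inputs, and has $e_t=2|h_t(x_t)|$. If the inputs are bounded, then $\delta_t\to0$, and Bernstein's inequality gives $\limsup e_t\le2\varepsilon$.

Otherwise the inputs form $R$-chains whose diameters tend to infinity. Pass to a subsequence along which $e_t$ tends to its upper limit. After a reflection and a further subsequence, we may assume that $\max_{j<t}x_j-x_t\to\infty$. By the Arzel\`a--Ascoli theorem, we may also assume that $h_t(x_t+\cdot)$ converges locally uniformly. The limit satisfies the hypotheses of Lemma~\ref{lem:stable}. Hence $\limsup e_t\le C\varepsilon^\theta$ for each positive $\theta<1-\sigma R/\pi$.

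Now we prove the lower bound. Rescale so that $R=1$, and fix $\theta$ with $1-\sigma/\pi<\theta<1$. Choose $\tau<\sigma$ with $1-\tau/\pi<\theta$. Let $v$ be a smooth even function on the circle with mean $\theta$, such that $0\le v\le1$ and $v=1$ for $\tau\le|\xi|\le\pi$. Let $H$ be the analytic function on the disc with $H(0)=\theta$ whose real part on the circle is $v$. It has real coefficients and is smooth on the closed disc. Put $U=\varepsilon^H$. Take a smooth even function $\rho$ supported in $[-\sigma,\sigma]$ with $\rho=1$ on $[-\tau,\tau]$, and define the real function
\[
\psi(x)=\frac1{2\pi}\int_{-\pi}^\pi U(e^{i\xi})\rho(\xi)e^{-ix\xi}\,d\xi .
\]
Let $\varepsilon$ be small and $\ell=\log^2(1/\varepsilon)$. We have $|U|\le1$ on the circle and $|U|=\varepsilon$ on the support of $1-\rho$. So the $C^2$ norms of $U\rho$ and $U(1-\rho)$ are at most $C\ell$ and $C\varepsilon\ell$. Since $U$ has no negative Fourier coefficients, it follows that
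\[
|\psi(x)|\le\frac{C\ell}{1+x^2},\qquad\psi(0)=\varepsilon^\theta+O(\varepsilon),\qquad|\psi(-j)|\le\frac{C\varepsilon\ell}{j^2}\quad(j=1,2,\dots).
\]
The adversary plays $x_t=t$ and uses
\[
f(x)=\frac c\ell\sum_{j\ge1}\eta_j\psi(x-j),\qquad y_t=\frac c\ell\sum_{j=1}^t\eta_j\psi(t-j).
\]
For a small constant $c$ and any signs $\eta_j$, we have $f\in\cB^\infty_\sigma$ and $|y_t-f(t)|\le\varepsilon$. The adversary chooses $\eta_t$ so that $|\hat y_t-y_t|\ge c\psi(0)/\ell$. Then $e_t\ge c\varepsilon^\theta/\ell-O(\varepsilon)$ for every $t\ge1$. Letting $\theta$ tend to $1-\sigma R/\pi$ in both bounds completes the proof.
\end{proof}

\section{Multivariable functions with a global gradient constraint}\label{sec:grad}

Let $d\ge2$. By Propositions~\ref{prop:infinite} and~\ref{prop:rough}, the class $\tG_{q,d}$ has infinite loss in Scenarios~1 and~2, and for every nonzero weight in Scenario~3, unless $d<q\le p$. In that range we determine the dependence on all the parameters. The proof combines the action argument of Kimber and Long \cite{KL} with the inequalities of Morrey and Clarkson.

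Let $q'=q/(q-1)$, let $V$ be the volume of the unit ball of $\ell^d_{q'}$, and define
\[
\beta=\frac{q-d}{q-1},\qquad\Lambda_0=(dV)^{-1/q}\beta^{-1/q'},\qquad\Lambda=\Lambda_0\,d^{(\frac12-\frac1q)(1-\frac dq)} .
\]
Since $V^{1/d}=\Theta(d^{-1/q'})$ and $d^{1/q}<3/2$, we have $\Lambda=\Theta\bigl(\beta^{-1/q'}d^{(q+d)/(2q)}\bigr)$ with absolute implied constants.

\begin{thm}\label{thm:grad}
Let $2\le d<q\le p$. For any weight $g$, let $\gamma=\sup_{z>0}g(z)z^{p(1-d/q)}\in[0,\infty]$. Then
\[
\Lambda^p\gamma\le\opt^g_p(\tG_{q,d})\le(7\Lambda)^p\gamma .
\]
The same bounds hold for $\opt^{\prime,R}_p(\tG_{q,d})$ and $\opt^{*,R}_p(\tG_{q,d})$ with $\gamma=R^{p(1-d/q)}$.
\end{thm}

\begin{proof}
Write $J[h]=\|Dh\|_q^q$.

\smallskip\noindent
\textbf{Step 1: Morrey's inequality with its constant.}
Let $\rho=\|x-y\|_{q'}$, and let $\bar h(x)$ be the mean of $h$ over the $\ell_{q'}$ ball $B$ with center $x$ and radius $\rho$. Integrating along rays from $x$ and applying H\"older's inequality gives
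\[
|h(x)-\bar h(x)|\le\frac1{dV}\int_B\frac{\|\nabla h(u)\|_q}{\|u-x\|_{q'}^{d-1}}\,du
\le\frac{(dV\rho^\beta/\beta)^{1/q'}}{dV}J[h]^{1/q}=\Lambda_0\rho^{1-d/q}J[h]^{1/q}.
\]
Sliding the ball from $x$ to $y$ gives $|\bar h(x)-\bar h(y)|\le\rho(V\rho^d)^{-1/q}J[h]^{1/q}$, and $V^{-1/q}\le\frac32\Lambda_0$. Since $\rho\le d^{1/2-1/q}|x-y|$, we obtain
\begin{equation}\label{eq:morrey}
|h(x)-h(y)|\le\tfrac72\Lambda|x-y|^{1-d/q}J[h]^{1/q}.
\end{equation}

\smallskip\noindent
\textbf{Step 2: the learner.}
Let $f_t$ minimize $J$ among the functions that agree with $f$ at $x_0,\dots,x_t$. A minimizer exists by \eqref{eq:morrey} and the reflexivity of $L^q$, and $J[f_t]\le1$. The learner predicts $f_{t-1}(x_t)$. Since $q\ge2$, Clarkson's inequality gives
\[
J\Bigl[\frac{f_t+f_{t-1}}2\Bigr]+J\Bigl[\frac{f_t-f_{t-1}}2\Bigr]\le\frac{J[f_t]+J[f_{t-1}]}2 .
\]
The first term is at least $J[f_{t-1}]$ by minimality. Hence $a_t=J[f_t-f_{t-1}]^{1/q}$ satisfies $a_t^q\le2^{q-1}(J[f_t]-J[f_{t-1}])$. Summing gives $\sum a_t^q\le2^q$, so $\sum a_t^p\le2^p$. The function $f_t-f_{t-1}$ vanishes at all earlier inputs, so \eqref{eq:morrey} gives $e_t\le\frac72\Lambda\delta_t^{1-d/q}a_t$. Therefore $\sum g(\delta_t)e_t^p\le(7\Lambda)^p\gamma$. Taking $g=\mathbf 1_{(0,R]}$ covers Scenarios~1 and~2.

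\smallskip\noindent
\textbf{Step 3: the adversary.}
Given $z>0$, let $x_0=zd^{-1/2}(1,\dots,1)$, $x_1=0$, and $\rho=\|x_0\|_{q'}=d^{1/2-1/q}z$. Define
\[
h(u)=\Lambda_0\rho^{1-d/q}\max\bigl\{0,\,1-(\|u\|_{q'}/\rho)^\beta\bigr\}.
\]
The gradient of $u\mapsto\|u\|_{q'}$ has $\ell_q$ norm $1$, so radial integration gives $J[h]=\Lambda_0^q\,dV\beta^{q-1}=1$. We have $h(x_0)=0$, $h(x_1)=\Lambda z^{1-d/q}$, and $\delta_1=z$. One of $h$ and $-h$ therefore forces a loss of at least $g(z)\Lambda^pz^{p(1-d/q)}$. Take the supremum over $z$ in Scenario~3, and take $z=R$ in Scenarios~1 and~2.
\end{proof}

\section{Conclusion}\label{sec:conc}

For classes defined by $L^q$ bounds on derivatives, finite loss on an unbounded domain has two sources. When $p\ge q$ and $sq>d$, errors can be charged to the norm of the hidden function, and both locality rules give finite loss at every radius. When $d=1$ and $\sigma R<\pi$, the inputs in Scenario~1 oversample the function, and the errors decay geometrically. The second mechanism fails if the adversary can make free jumps, take steps longer than $\pi/\sigma$, or move in a second dimension.

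Several problems remain. Theorem~\ref{thm:class} does not decide the case $d=1$, $\sigma R=\pi$, $p<q$ for general $M$. We expect the answer to depend on how quickly $M_k/\sigma^k$ can tend to zero. We also do not know the exact order of $\opt^{\prime,R}_p(\cB^q_\sigma)$ near the threshold when $q\ne2$. For $q\ge2$ and $p<q$, Corollary~\ref{cor:blowup} suggests the order $(\pi-\sigma R)^{-2(1-p/q)}$. Finally, it would be interesting to know which other translation-invariant kernels satisfy Theorem~\ref{thm:mono} below some critical gap. For each such kernel, the proofs of Corollary~\ref{cor:chain} and Theorem~\ref{thm:exact} would give the exact value of Scenario~1.

\end{document}
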